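\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\coimp}{\Yleft}
\newcommand{\GK}{\mathfrak{GK}}
\newcommand{\KbiG}{\mathbf{K}\mathsf{biG}}
\newcommand{\KGpm}{\mathbf{K}\mathsf{G}^{2\pm}}
\newcommand{\LG}{\mathcal{L}}
\newcommand{\LD}{\mathcal{L}_{\triangle}}
\newcommand{\LN}{\mathcal{L}_{\neg}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gn}{{\sim}}
\newcommand{\Dia}{\lozenge}

\begin{document}

\title{The limits of Sahlqvist completeness for\\G\"odel modal logics on bi-relational frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sahlqvist completeness for G\"odel modal logics}
\institute{}
\maketitle

\begin{abstract}
Classically, every class of frames defined by finitely many Sahlqvist formulas has a finitely axiomatisable logic. We determine the sets $V$ of truth values for which this remains true in G\"odel, bi-G\"odel and paraconsistent G\"odel modal logic on bi-relational frames. On crisp frames, it holds iff $V$ has at most $3$, $4$ and $4$ elements, respectively. On fuzzy frames, the bounds are $2$, $3$ and $2$. Here, there are no constants for intermediate values, rules must be sound in each model, and in the paraconsistent case the classes are closed under exchanging the two relations.

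On crisp frames and within the bounds, every finite classical axiomatisation lifts, Sahlqvist or not. With one more value, the logic of confluent frames has no finite axiomatisation. We also solve the axiomatisation problem of B\'ilkov\'a, Frittella and Kozhemiachenko for the $[0,1]$-valued logic $\KGpm$. We give a finite calculus for its crisp version and an infinite one for its fuzzy version, for which no finite calculus exists.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Applications of modal logic usually come with conditions on accessibility. Knowledge calls for reflexivity, introspection for transitivity, and the convergence of information for confluence. In the classical setting, one rarely has to prove a new completeness theorem for such a condition. By the theorems of Lemmon--Scott and Sahlqvist, it suffices to add the formula that defines it~\cite{BdRV}.

It is natural to want the same when truth comes in degrees. We ask for very little: not that the defining formulas themselves be complete, but only that the many-valued logic of a Sahlqvist class have \emph{some} finite axiomatisation. For G\"odel logics, the answer turns out to depend only on the number of truth values.

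\vspace{.5em}

\textbf{G\"odel modal logics and their expansions}
The $[0,1]$-valued logic $\GK$ was axiomatised on fuzzy frames by Caicedo and Rodr\'iguez~\cite{CR}, who also treated the analogues of $\mathbf{T}$, $\mathbf{S4}$ and $\mathbf{S5}$, and on crisp frames by Rodr\'iguez and Vidal~\cite{RV}. Calculi for its expansion $\KbiG$ with the Baaz operator $\triangle$ are given in~\cite{BFKcrisp,BFKfuzzy}. We know of no general completeness theorem for extensions of these logics. In the weaker intuitionistic setting, Simpson~\cite[Ch.~6]{Simpson} showed that Horn conditions are axiomatised as expected, while the usual confluence axiom is incomplete.

B\'ilkov\'a, Frittella and Kozhemiachenko~\cite{BFK} introduced the paraconsistent logic $\KGpm$. It has separate supports of truth and falsity, computed along two relations $R^+$ and $R^-$. They studied which classes of frames it defines and asked for axiomatisations of its crisp and fuzzy versions. The sequel~\cite{BFKfuzzy} relates $\KGpm$ to $\KbiG$ by translations and studies the transfer of frame definitions. To our knowledge, the axiomatisation problem has remained open.

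\vspace{.5em}

\textbf{Finitely-valued modal logics}
With finitely many values, one expects classical behaviour. If every value has a name, Fitting's logics~\cite{Fitting} do enjoy completeness theorems in the style of Lemmon and Scott~\cite{KNP}. Even without names, finitely-valued G\"odel logics define exactly the classically definable classes of crisp frames~\cite{BCN}. Many-valued Sahlqvist correspondence is developed in~\cite{BCM}.

There is, however, a known gap in expressivity. Marti and Metcalfe~\cite{MM} showed that G\"odel modal logic has the Hennessy--Milner property only up to three values, because the modalities can overlook a successor whose values lie between those of two others. We borrow this idea. Our counterexample on crisp frames uses confluence to pass such a successor along an arbitrarily long path.

\vspace{.5em}

\textbf{Results}
The following table gives the greatest number of truth values for which every Sahlqvist class of bi-relational frames has a finitely axiomatisable logic (Theorem~\ref{thm:main}). For $\KGpm$, we consider classes closed under exchanging $R^+$ and $R^-$, as all classes of crisp frames definable in that logic are.
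\begin{center}
\begin{tabular}{l|c|c|c}
&\quad$\GK$\quad\mbox{}&\quad$\KbiG$\quad\mbox{}&\quad$\KGpm$\quad\mbox{}\\\hline
crisp frames~&3&4&4\\
fuzzy frames~&2&3&2
\end{tabular}
\end{center}
The negative results hold for every larger set of values, including $[0,1]$, and persist over finite and over finitely branching frames. They apply to all calculi whose rules are sound in each model. The positive results for crisp frames hold for every class with a finitely axiomatisable classical logic, with the same proviso for $\KGpm$. Finally, we axiomatise crisp and fuzzy $\KGpm$ over $[0,1]$, also in the presence of conditions such as reflexivity, symmetry and transitivity.

\vspace{.5em}

\textbf{Plan of the paper}
Section~\ref{sec:language} fixes the semantics and states the main theorem. In Section~\ref{sec:canonical}, we build canonical models. Sections~\ref{sec:positive} and~\ref{sec:negative} prove the positive and the negative half of the theorem. The calculi for $\KGpm$ are given in Section~\ref{sec:calculi}, and Section~\ref{sec:conclusion} lists some further questions.

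\section{Language and semantics}\label{sec:language}
\begin{definition}
A \emph{G\"odel set} is a closed set $V$ with $\{0,1\}\subseteq V\subseteq[0,1]$. Its elements other than $0$ and $1$ are \emph{intermediate}. We put $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, and
\[
x\to y=\begin{cases}1&\text{if }x\leq y\\y&\text{else}\end{cases}\qquad
\triangle x=\begin{cases}1&\text{if }x=1\\0&\text{else.}\end{cases}
\]
The same definitions apply to any chain with endpoints.
\end{definition}

\begin{definition}[Frames]
A \emph{fuzzy frame} over $V$ is a tuple $\langle W,R^+,R^-\rangle$ with $W\neq\varnothing$ and $R^+,R^-:W\times W\to V$. It is \emph{crisp} if all weights are $0$ or $1$. For $0\leq e<1$, its \emph{$e$-cut} is the crisp frame that keeps the edges of weight $>e$.

Let $\K$ be a class of crisp frames. A \emph{fuzzy $\K$-frame} is one whose cuts all belong to $\K$. We call $\K$ \emph{balanced} if it is closed under exchanging $R^+$ and $R^-$, and a \emph{Sahlqvist class} if it is defined by finitely many classical bimodal Sahlqvist formulas.
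\end{definition}
Cuts yield the usual fuzzy versions of reflexivity, transitivity, confluence, etc. Below, $r$ ranges over $\{+,-\}$, and $\bar r$ is the opposite sign.

\begin{definition}[Language and semantics]\label{def:semantics}
The language $\LG$ is built from countably many variables using $\zero,\wedge,\vee,\to,\Box_r,\Dia_r$. The language $\LD$ adds $\triangle$, and $\LN$ further adds $\neg$. We abbreviate $\gn\phi:=\phi\to\zero$, $\one:=\gn\zero$, and $\phi\coimp\psi:=\phi\wedge\gn\triangle(\phi\to\psi)$.

A \emph{$V$-model} assigns values $v(p,w)\in V$ to the variables at the states of a frame. The propositional connectives of $\LD$ are computed statewise, and
\begin{align*}
v(\Box_r\phi,w)&=\inf_{w'}\big(R^r(w,w')\to v(\phi,w')\big),\\
v(\Dia_r\phi,w)&=\sup_{w'}\big(R^r(w,w')\wedge v(\phi,w')\big).
\end{align*}
For $\LN$, a model also assigns independent values $v(\neg p,w)\in V$. Other negated formulas are evaluated by the following laws, called $\mathsf{DM}$.
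\begin{align*}
\neg\neg\phi&\leftrightarrow\phi&\neg\zero&\leftrightarrow\one\\
\neg(\phi\wedge\psi)&\leftrightarrow(\neg\phi\vee\neg\psi)&\neg(\phi\vee\psi)&\leftrightarrow(\neg\phi\wedge\neg\psi)\\
\neg(\phi\to\psi)&\leftrightarrow(\neg\psi\coimp\neg\phi)&\neg\triangle\phi&\leftrightarrow\gn\gn\neg\phi\\
\neg\Box_r\phi&\leftrightarrow\Dia_{\bar r}\neg\phi&\neg\Dia_r\phi&\leftrightarrow\Box_{\bar r}\neg\phi
\end{align*}
In $\GK$ (language $\LG$) and $\KbiG$ (language $\LD$), $\phi$ is \emph{designated} at $w$ if $v(\phi,w)=1$. In $\KGpm$ (language $\LN$), we also require $v(\neg\phi,w)=0$. A formula is \emph{valid} on a frame if it is designated at all states of all $V$-models on it. The \emph{crisp (fuzzy) logic of $\K$} consists of the formulas valid on all crisp (fuzzy) $\K$-frames.
\end{definition}

\begin{remark}\label{rem:literals}
Putting $v_1(\phi,w)=v(\phi,w)$ and $v_2(\phi,w)=v(\neg\phi,w)$, we recover the semantics of~\cite{BFK}\footnote{We read $v_2(\Dia\phi,w)$ as an infimum, as the proofs in~\cite{BFK} do.}, with $\Box=\Box_+$ and $\Dia=\Dia_+$. All our connectives are definable there; in particular, $\Box_-=\neg\Dia\neg$ and $\Dia_-=\neg\Box\neg$. The laws $\mathsf{DM}$ turn any $\LN$-formula into an $\LD$-formula over the independent literals $p,\neg p$ (cf.~\cite{BFKfuzzy}). Hence, a complete calculus for a $\KbiG$ logic, together with $\mathsf{DM}$, derives every $\LN$-formula that always has value $1$ on the same frames.
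\end{remark}

The next lemma extends~\cite[Lemma~1]{BFK} to fuzzy frames. We call the following the \emph{dual clauses}:
\begin{align*}
v(\Box_r\phi,w)&=\inf_{w'}\big((1-R^{\bar r}(w,w'))\vee v(\phi,w')\big),\\
v(\Dia_r\phi,w)&=\sup_{w'}\big(v(\phi,w')\coimp(1-R^{\bar r}(w,w'))\big).
\end{align*}

\begin{lemma}\label{lem:dual}
Let $v$ obey the propositional clauses, $\mathsf{DM}$, and the ordinary (dual) modal clauses. Then $v^*(\phi,w):=1-v(\neg\phi,w)$ obeys the propositional clauses, $\mathsf{DM}$, and the dual (ordinary) modal clauses. The maps $v$ and $v^*$ designate the same $\LN$-formulas, namely those to which both give value $1$.

Consequently, if $V$ is finite or $[0,1]$, and $\K$ is balanced, then every $\LN$-formula that always has value $1$ on crisp $\K$-frames is valid on them.
\end{lemma}
\begin{proof}
The map $x\mapsto1-x$ exchanges $\wedge$ with $\vee$, $\inf$ with $\sup$, and $\triangle$ with $\gn\gn$. Also, $1-(x\to y)=(1-y)\coimp(1-x)$. The first part follows by comparing this with $\mathsf{DM}$. For the second, we may assume that $V$ is closed under $x\mapsto1-x$. On a crisp frame, the dual clauses are the ordinary ones with the relations exchanged. Thus, $v^*$ is again a model on a $\K$-frame.\qed
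\end{proof}

\begin{definition}
A \emph{calculus} is a set of axioms and finitary rules, used with all their substitution instances. It is \emph{sound} for a class of models if in each of them the axioms are designated everywhere, and so is the conclusion of every rule whose premises are designated everywhere. The logic of the class is \emph{finitely axiomatisable} if it is the set of theorems of a finite sound calculus.
\end{definition}
Modus ponens, necessitation, monotonicity, $\phi/\triangle\phi$ and, in $\KGpm$, contraposition for $\neg$ are all sound in this sense.

We need two balanced Sahlqvist classes. The class $\mathbb{C}$ is defined by $\Dia_r\Box_rp\to\Box_r\Dia_rp$ for both $r$. Its relations are \emph{confluent}: any two successors of a state have a common successor. The class $\mathbb{G}$ is defined by $\Dia_+\Dia_-p\to\Box_-\Box_+p$, which says that $xR^+yR^-z$ and $xR^-y'R^+z'$ imply $z=z'$. The \emph{test class} is $\mathbb{C}$ for the three crisp logics, $\mathbb{G}$ for fuzzy $\GK$ and fuzzy $\KbiG$, and the class of all frames for fuzzy $\KGpm$.

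\begin{theorem}\label{thm:main}
Fix one of $\GK$, $\KbiG$, $\KGpm$, and either crisp or fuzzy frames. For every G\"odel set $V$, the following are equivalent.
\begin{enumerate}
\item $|V|$ is at most the corresponding entry of the table in Section~\ref{sec:introduction}.
\item The $V$-valued logic of every balanced Sahlqvist class is finitely axiomatisable.
\item The $V$-valued logic of the test class is finitely axiomatisable.
\end{enumerate}
For $\GK$ and $\KbiG$, the word `balanced' can be omitted.
\end{theorem}

We write $x\leq_ey$ for $x\wedge e\leq y$. This relation is transitive, and it holds iff $e\leq x\to y$. For a word $a$ over $\{+,-\}$, let $[a]$ and $\langle a\rangle$ be the corresponding strings of boxes and diamonds. If a path labelled $a$ leads from $w$ to $w'$ and all its weights are $\geq e$, then
\begin{equation}\label{eq:transport}
v([a]\phi,w)\leq_ev(\phi,w')\leq_ev(\langle a\rangle\phi,w).
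\end{equation}

\section{Canonical models}\label{sec:canonical}
In this section, all formulas are $\neg$-free. Let $\mathsf{B}$ consist of a finite calculus for propositional G\"odel logic with $\triangle$, whose rules are modus ponens and $\phi/\triangle\phi$~\cite{Baaz,Hajek}, the monotonicity rules for $\Box_r$ and $\Dia_r$, and the axioms
\[
\Box_r\one,\quad\gn\Dia_r\zero,\quad\Box_r(p\wedge q)\leftrightarrow(\Box_rp\wedge\Box_rq),\quad\Dia_r(p\vee q)\leftrightarrow(\Dia_rp\vee\Dia_rq).
\]
G\"odel logic is locally finite, with or without $\triangle$. So, for a finite set $X$ of variables, there are finitely many formulas over $X$ of modal depth $\leq d$, up to provable equivalence. Let $\Phi(X,d)$ be a finite set of such formulas that represents them all and contains $X$, $\zero$ and $\one$.

We use the following axioms (cf.~\cite{CR,BFKcrisp}). The first pair is valid on all frames, the second on crisp ones.
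\begin{align*}
\mathsf{FS}:&&(\Box_rp\wedge\Dia_rq)&\to\Dia_r(p\wedge q),&(\Dia_rp\to\Box_rq)&\to\Box_r(p\to q);\\
\mathsf{Cr}:&&\triangle\Box_rp&\to\Box_r\triangle p,&\Dia_r\triangle p&\to\triangle\Dia_rp.
\end{align*}

\begin{definition}\label{def:base}
We define a finite sound \emph{base calculus} in three cases.
\begin{enumerate}
\item[(a)] $\KbiG$ with $V=[0,1]$. Take $\mathsf{B}+\mathsf{FS}$, and add $\mathsf{Cr}$ for crisp frames.
\item[(b)] Crisp $\KbiG$ with $|V|\leq4$, or fuzzy $\KbiG$ with $|V|=3$. Add to $\mathsf{B}$ those members of $\Phi(\{q,p_1,p_2\},1)$ that are valid on all crisp (fuzzy) frames.
\item[(c)] Crisp $\GK$ with $|V|=3$. Take the $\triangle$-free version of $\mathsf{B}$, $\mathsf{FS}$, and
\begin{gather*}
p\vee(p\to q)\vee\gn q,\qquad\Box_r(p\vee q)\to(\Box_rp\vee\Dia_rq),\\
\gn\gn\Box_rp\leftrightarrow\Box_r\gn\gn p,\qquad\gn\gn\Dia_rp\leftrightarrow\Dia_r\gn\gn p.
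\end{gather*}
\end{enumerate}
\end{definition}

Let $\Sigma$ be a finite set of formulas containing $\zero$ and $\one$. A \emph{profile} on $\Sigma$ is a map $g$ from $\Sigma$ to a chain with $g(\zero)=0$ and $g(\one)=1$. In particular, each state $w$ has the profile $v(\cdot,w)$. The \emph{type} $\tau_g$ of $g$ is the conjunction, over $\phi,\psi\in\Sigma$, of $\triangle(\phi\to\psi)$ if $g(\phi)\leq g(\psi)$ and of $\gn\triangle(\phi\to\psi)$ otherwise. Thus, a type is a two-valued formula that records the order of the values.

\begin{lemma}\label{lem:shift}
In case (b), let a $V$-valued profile $g$ on $\Phi(X,d)$ have the same type as the profile of a state $w$. Then $w$ has profile $g$ under some valuation on the same frame.
\end{lemma}
\begin{proof}
The type determines the profile unless $|V|=4$ and the profile has exactly one intermediate value. In that case, the frame is crisp. Consider the intermediate values taken by the variables in $X$ within distance $d$ from $w$. The least and the greatest of them are the values at $w$ of
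\[
\bigwedge_{p\in X,\,|a|\leq d}[a](p\vee\gn p)\qquad\text{and}\qquad\bigvee_{p\in X,\,|a|\leq d}\langle a\rangle(p\wedge\gn\triangle p).
\]
Hence, there is only one such value $t$. Replace it throughout by the intermediate value $t'$ of $g$. Since the algebras $\{0,t,1\}$ and $\{0,t',1\}$ are isomorphic, $w$ now has profile $g$.\qed
\end{proof}

Let $\Lambda$ be the set of theorems of a base calculus extended with any further axioms. Put $C=V$ in cases (b) and (c). In case (a), let $C$ be an $\aleph_1$-saturated dense chain with endpoints. A \emph{$\Lambda$-valuation} is a map $h$ from formulas to $C$ that respects the propositional connectives and sends $\Lambda$ to $1$.

If $\phi\notin\Lambda$, then $h(\phi)<1$ for some $\Lambda$-valuation $h$. Indeed, the propositional reduct of the Lindenbaum algebra is a subdirect product of countable chains~\cite{Hajek}. These embed into $C$, since in cases (b) and (c) the axioms bound their size by $|V|$.

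Following~\cite{CR}, we call $(h,e,k)$ an \emph{$r$-edge} if $h$ and $k$ are $\Lambda$-valuations and
\[
h(\Box_r\psi)\leq_ek(\psi)\leq_eh(\Dia_r\psi)\quad\text{for all }\psi.
\]

\begin{lemma}\label{lem:witness}
Let $h$ be a $\Lambda$-valuation and $t\in C$. If $h(\Dia_r\phi)>t$, there is an $r$-edge $(h,e,k)$ with $e\wedge k(\phi)>t$. If $h(\Box_r\phi)<t$, there is one with $(e\to k(\phi))<t$. For the crisp base calculi, one can take $e=1$.
\end{lemma}
\begin{proof}
We omit $r$ and begin with cases (a) and (b). By saturation, or by compactness when $C$ is finite, it suffices to meet the requirements on $e$ and $k$ that involve only the values of $k$ on a finite set $\Sigma\ni\phi,\zero,\one$.

Call a type on $\Sigma$ \emph{consistent} if it is the type of a $\Lambda$-valuation. Every profile of a consistent type meets the requirements of being a $\Lambda$-valuation within $\Sigma$, as these depend only on the order of the values. The disjunction of the consistent types belongs to $\Lambda$. Hence, with $\tau$ ranging over these types,
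\[
h(\Dia\phi)=\max_\tau h(\Dia(\tau\wedge\phi)),\qquad h(\Box\phi)=\min_\tau h(\Box(\tau\to\phi)).
\]
Fix $\tau$ attaining the relevant extremum. Let $\zero=\psi_0,\ldots,\psi_m=\one$ represent, in increasing order, the classes of formulas that $\tau$ declares equal, and let $\phi$ lie in class $n$. Put
\[
l_i=h(\Box(\tau\to\psi_i)),\qquad u_i=h(\Dia(\tau\wedge\psi_i)).
\]
Both sequences are non-decreasing, $u_0=0$, and $l_m=1$. We have $u_n>t$ in the $\Dia$ case and $l_n<t$ in the $\Box$ case. If $\psi$ lies in class $i$, then $h(\Box\psi)\leq l_i$ and $u_i\leq h(\Dia\psi)$. It therefore suffices to find $e$ and $0=k_0<\dots<k_m=1$ such that
\begin{equation}\label{eq:goal}
l_i\leq_ek_i\leq_eu_i\text{ for all }i,\quad\text{and}\quad e\wedge k_n>t\ \text{ or }\ (e\to k_n)<t,\text{ respectively.}
\end{equation}

\emph{Case (a).} The axioms $\mathsf{FS}$ give
\begin{equation}\label{eq:FS}
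l_i\wedge u_m\leq u_i,\qquad\text{and}\qquad\text{if $i<j$ and $u_j\leq l_i$, then $l_i=1$.}
\end{equation}
For the second claim, $u_j\leq l_i$ yields $h(\Box((\tau\wedge\psi_j)\to(\tau\to\psi_i)))=1$, and the formula under the box propositionally implies $\tau\to\psi_i$. In the $\Box$ case, it follows that $n<m$ and $l_n<u_m$. Thus, $u_m>0$ in both cases.

For fuzzy frames, choose $t<e<u_n$ in the $\Dia$ case and $l_n<e<t\wedge u_m$ in the $\Box$ case. For crisp frames, put $e=1$. Here, the second axiom of $\mathsf{Cr}$ gives $u_m=1$. Moreover, $l_i<1$ for $i<m$: otherwise, the first axiom of $\mathsf{Cr}$ gives $l_0=1$, whence $u_m=0$ by~\eqref{eq:FS}.

Let $L_i=e\wedge l_i$ and $U_i=e\to u_i$. In all cases, $0<e\leq u_m$, and $L_i<1$ for $i<m$. So $U_0=0$, $U_m=1$, and $L_i\leq u_i\leq U_i$. Furthermore, $L_i<U_j$ for $i<j$. This is clear if $U_j=1$. Otherwise, $U_j=u_j<e$, and $u_j\leq L_i$ would give $l_i=1$ by~\eqref{eq:FS}, so that $e=L_i\leq u_i\leq u_j<e$.

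As $C$ is dense, we may treat the finitely many values involved as reals. Take $0<\rho_0<\dots<\rho_m<1$ and put $k_i=(1-\rho_i)L_i+\rho_iU_i$. For $i<j$,
\[
k_j-k_i=(1-\rho_j)(L_j-L_i)+\rho_i(U_j-U_i)+(\rho_j-\rho_i)(U_j-L_i)>0.
\]
Raise $k_m$ to $1$. Then $L_i\leq k_i\leq U_i$, which is the first part of~\eqref{eq:goal}. In the $\Dia$ case, $e,U_n>t$, and we take all $\rho_i$ close to $1$. In the $\Box$ case, $L_n<e\wedge t$, and we take them close to $0$. This gives the second part.

\emph{Case (b).} Here $m\leq3$. Let $\pi_0=\zero$, $\pi_m=\one$, and $\pi_i=p_i$ otherwise, and put $\tau'=\triangle q\wedge\bigwedge_{i<m}\gn\triangle(\pi_{i+1}\to\pi_i)$. Let $\sigma$ substitute $\tau$ for $q$ and $\psi_i$ for $p_i$ ($0<i<m$). Then $\sigma\tau'$ is equivalent to $\tau$. The type of $h\circ\sigma$ on $\Phi(\{q,p_1,p_2\},1)$ holds at some state $w$ of a $V$-model, since otherwise its negation would be equivalent to an axiom. By Lemma~\ref{lem:shift}, we may assume that $w$ has profile $h\circ\sigma$. Take a successor $w'$ at which the value of $\Dia(\tau'\wedge\pi_n)$, respectively $\Box(\tau'\to\pi_n)$, is attained. Then $\tau'$ holds at $w'$, and $e=R(w,w')$, $k_i=v(\pi_i,w')$ satisfy~\eqref{eq:goal}.

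\emph{Case (c).} The map $h\mapsto h^{-1}(1)$ is a bijection between $\Lambda$-valuations and prime filters of the Lindenbaum algebra. The calculus contains the axioms of positive modal logic, so Dunn's existence lemma~\cite{Dunn} applies. It says that if $F$ is a prime filter and $\Dia\chi\in F$ (or $\Box\chi\notin F$), there is a prime filter $F'$ with $\Box^{-1}F\subseteq F'\subseteq\Dia^{-1}F$ and $\chi\in F'$ (or $\chi\notin F'$). Take $F=h^{-1}(1)$, and let $k$ correspond to $F'$. Then $h(\Box\psi)=1$ implies $k(\psi)=1$, which implies $h(\Dia\psi)=1$. Since $\gn\gn$ commutes with the modalities, the same holds with `$>0$' in place of `$=1$'. So $(h,1,k)$ is an edge. One of the choices $\chi=\phi$ and $\chi=\gn\gn\phi$ gives the required inequality.\qed
\end{proof}

\begin{theorem}\label{thm:canonical}
For every $\phi\notin\Lambda$, there is a $V$-model that refutes $\phi$, whose states are $\Lambda$-valuations, and in which $v(\psi,h)=h(\psi)$ for all $\psi$. The weight $R^r(h,k)$ is the greatest $e$ in $V$ (in $\{0,1\}$ for the crisp calculi) such that $(h,e,k)$ is an $r$-edge. In cases (b) and (c), all $\Lambda$-valuations are states.
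\end{theorem}
\begin{proof}
In cases (b) and (c), take all $\Lambda$-valuations. In case (a), start with one refuting $\phi$ and close off in $\omega$ steps. This gives a countable set $W$ of $\Lambda$-valuations and a countable densely ordered $D\subseteq C$ containing their values, such that the witnesses of Lemma~\ref{lem:witness} for $h\in W$ and $t\in D$ can be found in $D\times W$. Identify $D$ with $\mathbb{Q}\cap[0,1]$.

Define $R^r$ as stated, put $v(p,h)=h(p)$, and argue by induction on $\psi$. The definition of edges gives $v(\Dia_r\psi,h)\leq h(\Dia_r\psi)$ and $v(\Box_r\psi,h)\geq h(\Box_r\psi)$. Lemma~\ref{lem:witness} gives the reverse inequalities, using the density of $D$ in case (a).\qed
\end{proof}

\section{Completeness within the bounds}\label{sec:positive}
For finite $V$, a crisp $V$-model can be read as a classical model whose atoms are the statements `$p$ has value $t$'. By a \emph{classical formula over $X$} we mean a classical bimodal formula in these atoms with $p\in X$. Every statement `$\phi$ has value $t$' is expressed by a classical formula (cf.~\cite{BCN}).

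The converse fails: even with four values, no formula says that $p$ has the lower intermediate value. So we cannot simply translate classical axioms. The next lemma shows that a bounded number of variables nevertheless suffices to control all their instances.

\begin{lemma}\label{lem:classical}
Consider crisp frames in case (b) or (c) of Definition~\ref{def:base}.
\begin{enumerate}
\item States with the same profile on $\Phi(X,d)$ satisfy the same classical formulas over $X$ of depth $\leq d$.
\item There is $Z\subseteq V^3$ such that for every finite $\Sigma$ and every set $S$ of $V$-valued profiles on $\Sigma$, there are formulas $\chi_1,\chi_2,\chi_3$ whose triple of values lies in $Z$ exactly at the states with profile in $S$.
\item For every classical formula $\mu$, there is a formula $\mu^V$ with two properties. If $v(\mu^V,w)=1$, then $\mu$ holds at $w$. If $\mu$ holds everywhere on a frame under all $V$-valuations, then $\mu^V$ is valid on that frame.
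\end{enumerate}
\end{lemma}
\begin{proof}
Given $\Sigma$, put $f=\bigwedge_{\phi\in\Sigma}(\phi\vee\gn\phi)$. Its value is the least positive value taken on $\Sigma$. In case (c), we also define, for a profile $g$,
\[
\eta_g=\bigwedge_{g(\phi)=1}\phi\ \wedge\bigwedge_{g(\phi)=0}\gn\phi\ \wedge\bigwedge_{0<g(\phi)<1}(\phi\leftrightarrow f).
\]
If $g$ is two-valued, a state has profile $g$ iff $\eta_g$ has value $1$ there. If $g$ is not, a state has profile $g$ iff $\eta_g\to f$ has value $<1$.

1. By induction on $d$, it suffices to show that the profile of $w$ on $\Phi(X,d+1)$ determines whether $w$ has an $r$-successor with a given profile $g$ on $\Phi(X,d)$. In case (c), this happens iff $\Dia_r\eta_g$ has value $1$, or $\Box_r(\eta_g\to f)$ has value $<1$, according to the kind of $g$. In case (b), use $\Dia_r\tau_g$ if $\tau_g$ determines $g$. Otherwise, $|V|=4$ and $g$ has a single intermediate value $g(\psi)$. If this is the lower one of $V$, the successor exists iff $\Box_r(\tau_g\to\psi)$ has value $g(\psi)$. If it is the higher one, the successor exists iff $\Dia_r(\tau_g\wedge\psi)$ has value $g(\psi)$.

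2. In case (b), let $t$ be the least positive element of $V$. A profile is determined by its type together with whether it takes the value $t$. Let $\chi_1$ be the disjunction of the types of the members of $S$ that take the value $t$, let $\chi_2$ be the disjunction of the types of the other members, and let $\chi_3=f$. Take
\[
Z=\{(x_1,x_2,x_3):(x_1=1\text{ and }x_3=t)\text{ or }(x_2=1\text{ and }x_3\neq t)\}.
\]
In case (c), let $\chi_1$ be the disjunction of $\eta_g$ over the two-valued $g\in S$, and $\chi_2$ the conjunction of $\eta_g\to f$ over the other $g\in S$. Take any $\chi_3$ and $Z=\{(x_1,x_2,x_3):x_1=1\text{ or }x_2<1\}$.

3. Let $\mu$ be over $X$ and of depth $d$. For a profile $g$ on $\Phi(X,d)$, put $\nu_g=\gn\tau_g$ in case (b). In case (c), put $\nu_g=\gn\eta_g$ if $g$ is two-valued, and $\nu_g=\eta_g\to f$ otherwise. Then $\nu_g$ has value $<1$ at all states with profile $g$.

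Conversely, if $v(\nu_g,w)<1$, then $w$ has profile $g$ under some valuation on the same frame. In case (b), this is Lemma~\ref{lem:shift}. In case (c), $v$ itself works unless $g$ is two-valued. If it is, then $v(\eta_g,w)>0$, and we raise all positive values of variables to $1$. This commutes with all operations of $\LG$ on crisp frames, so $\eta_g$ gets value $1$.

Let $\mu^V$ be the conjunction of $\nu_g$ over all $g$ that occur, in some crisp model, as the profile of a state falsifying $\mu$. The first property is immediate. The second follows from the preceding paragraph and item~1.\qed
\end{proof}

\begin{theorem}\label{thm:lifting}
Let $\K$ be any class of crisp frames whose classical logic is a finitely axiomatisable normal logic. Then the crisp $V$-valued logic of $\K$ is finitely axiomatisable in $\GK$ if $|V|\leq3$, in $\KbiG$ if $|V|\leq4$, and in $\KGpm$ if $|V|\leq4$ and $\K$ is balanced.
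\end{theorem}
\begin{proof}
Two-valued $\GK$ is classical. The claim for $\KGpm$ follows from that for $\KbiG$ by Remark~\ref{rem:literals} and Lemma~\ref{lem:dual}. So we are in case (b) or (c).

Let $\lambda(P_1,\ldots,P_n)$ axiomatise the classical logic of $\K$. Obtain $\mu$ by replacing each $P_i$ with the classical formula `the triple of values of $p_{i1},p_{i2},p_{i3}$ lies in $Z$'. Let $\Lambda$ be given by the base calculus and the single axiom $\mu^V$. This calculus is sound by Lemma~\ref{lem:classical}(3).

Suppose that $\phi\notin\Lambda$, and take the model of Theorem~\ref{thm:canonical}. Let $\mathcal{P}$ be the modal algebra of sets definable in it by classical formulas. By Lemma~\ref{lem:classical}(1) and (2), each set in $\mathcal{P}$ consists of the states where some triple of formulas has its values in $Z$. All substitution instances of $\mu^V$ have value $1$ everywhere. Applying Lemma~\ref{lem:classical}(3) to the substituted valuations, we see that $\lambda$ holds everywhere whenever the $P_i$ are interpreted in $\mathcal{P}$. Thus, $\mathcal{P}$ validates the whole classical logic of $\K$.

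Now code the value of each variable by two classical variables, through a surjection $\{0,1\}^2\to V$. Then `$\phi$ has value $1$' becomes an ordinary modal formula, which fails in $\mathcal{P}$. Hence, it fails on a frame from $\K$. Decoding the refuting valuation gives a $V$-model on that frame which refutes $\phi$.\qed
\end{proof}

\begin{theorem}\label{thm:three}
If $|V|=3$, the fuzzy $\KbiG$ logic of every Sahlqvist class $\K$ is finitely axiomatisable.
\end{theorem}
\begin{proof}
Let $\lambda$ be a conjunction of Sahlqvist formulas defining $\K$, written with negation, conjunction and diamonds. Replace each variable $p$ by $\triangle p$ and negation by $\gn$. Obtain $\lambda_1$ by also replacing each $\Dia_r$ with $\triangle\Dia_r$, and $\lambda_2$ by replacing it with $\gn\gn\Dia_r$. On two-valued arguments, these are the diamonds of the two cuts of the frame. So $\lambda_1$ and $\lambda_2$ are valid on fuzzy $\K$-frames. Add them to the base calculus.

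The states of the model of Theorem~\ref{thm:canonical} form a closed subspace of a power of $V$. Since $\triangle\psi$ and $\gn\psi$ determine the value of $\psi$, its clopen sets are exactly those defined by two-valued formulas. They are therefore closed under the diamonds of both cuts. Each cut relation is closed, by the definition of edges. Hence, each cut, equipped with the clopen sets, is a descriptive general frame, and it validates $\lambda$. A Sahlqvist formula valid on a descriptive frame is valid on its underlying frame~\cite[Ch.~5]{BdRV}. So both cuts belong to $\K$, and completeness follows.\qed
\end{proof}

\section{Non-axiomatisability beyond the bounds}\label{sec:negative}
Each counterexample is a long finite structure whose two ends make incompatible demands. Either end can be accommodated without changing the values in the middle, so a fixed finite calculus does not notice the conflict.

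Let $\mathcal{A}$ be a set of maps that assign values to formulas at the points of a set $W$. We say that $\mathcal{A}$ is \emph{closed under substitution} if, with each $v$ and each substitution $\sigma$, it contains $v^\sigma(\phi,w):=v(\sigma\phi,w)$.

\begin{lemma}\label{lem:local}
Let $\mathsf{H}$ be a calculus sound for a class of models, let $\Sigma$ be the set of subformulas of its axioms and rules, and let $\mathcal{A}$ be closed under substitution. Suppose that for all $v\in\mathcal{A}$ and $w\in W$, the class contains a model on some $W'$ with $w\in W'\subseteq W$ that designates at each state the same members of $\Sigma$ as $v$. Then every $v\in\mathcal{A}$ designates all theorems of $\mathsf{H}$ everywhere.
\end{lemma}
\begin{proof}
We use induction on derivations, treating axioms as rules without premises. Consider the $\sigma$-instance of a rule, and let $v\in\mathcal{A}$ and $w\in W$. By the induction hypothesis, $v^\sigma$ designates the premises everywhere. So does the model provided for $v^\sigma$ and $w$. By soundness, that model designates the conclusion at $w$, and hence so does $v^\sigma$.\qed
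\end{proof}

We obtain such models by \emph{folding}. Let $\Sigma$ be closed under subformulas. Say that two states are \emph{alike} if they agree on the values of all $\phi\in\Sigma$ and, in $\LN$, of their negations. Delete some states, and redirect every edge into a deleted state to a remaining state that is alike to it, keeping its weight. By induction on formulas, all these values are preserved at the remaining states.

\begin{theorem}\label{thm:confluence}
The crisp and the fuzzy logic of $\mathbb{C}$ are not finitely axiomatisable in $\GK$ if $|V|\geq4$, and in $\KbiG$ if $|V|\geq5$. The same holds for its crisp $\KGpm$ logic if $|V|\geq5$.
\end{theorem}
\begin{proof}
Write $\Box,\Dia$ for $\Box_+,\Dia_+$. For $N\geq2$, let
\begin{align*}
\delta_1&=\Box(s'\to\Box^Np_1)\to\Dia^N(s\wedge\Dia(q_1\wedge p_1)),\\
\delta_2&=\Box^N(s\to\Box(q_2\to p_2))\to\Dia(s'\wedge\Dia^Np_2),\\
\theta_N&=\big(\Dia^N(s\wedge\Box(q_1\vee q_2))\wedge\Dia s'\big)\to(\delta_1\vee\delta_2).
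\end{align*}

\emph{Validity of $\theta_N$.} Let its antecedent have value $>e$ at a state $y_0$ of a fuzzy $\mathbb{C}$-frame. In the $e$-cut of $R^+$, there are a path $y_0,y_1,\ldots,y_N$ and a successor $u_1$ of $y_0$ such that $s$ and $\Box(q_1\vee q_2)$ exceed $e$ at $y_N$, and $s'$ exceeds $e$ at $u_1$. By confluence, we can successively choose a common successor $u_{i+1}$ of $y_i$ and $u_i$, for $1\leq i\leq N$. At $z=u_{N+1}$, some $q_j$ exceeds $e$. By~\eqref{eq:transport}, the antecedent of $\delta_j$ at $y_0$ is $\leq_ev(p_j,z)$, which in turn is $\leq_e$ its consequent. Thus, $v(\delta_j,y_0)\geq e$. As $e$ was arbitrary, $\theta_N$ has value $1$. For crisp $\KGpm$, apply Lemma~\ref{lem:dual} over $[0,1]$.

\emph{The frame.} Choose $0<t_1<t_2<t_3$ in $V$, with $t_3=1$ for $\GK$ and $t_3<1$ otherwise. Take \emph{columns} $u_1,\ldots,u_N,b_1,b_2$, each column $c$ consisting of three states $c^1,c^2,c^3$. Add states $y_0,\ldots,y_N$ and $o$. The crisp frame $\mathfrak{F}$ has $R^+=R^-$, with the following successors.
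\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l@{\qquad}l|l}
state&~successors&state&~successors\\\hline
$y_0$&~$y_1,\ u_1^2$&$u_i^j$ $(i<N)$~&~$u_{i+1}^j,\ o$\\
$y_i$ $(0<i<N)$~&~$y_{i+1},\ u_{i+1}^1,\ u_{i+1}^3$&$u_N^j$&~$b_1^j,\ b_2^j,\ o$\\
$y_N$&~$b_1^1,\ b_2^3$&$b_1^j,\ b_2^j,\ o$&~$o$
\end{tabular}
\end{center}
Let $\mathcal{A}$ consist of the models on $\mathfrak{F}$ with values in $\{0,t_1,t_2,t_3,1\}$ in which every variable (every literal, for $\LN$) is two-valued at $o$ and has on each column one of the patterns
\[
(0,0,0),\qquad(t_1,t_2,t_3),\qquad(1,1,1).
\]
These patterns are closed under the propositional operations; for $\triangle$, we use $t_3<1$. The successors of $c^j$ are $o$ and the $j$th states of a set of columns independent of $j$. Hence, all formulas obey the same restrictions, and $\mathcal{A}$ is closed under substitution.

\emph{Failure of $\theta_N$.} Let $s$, $s'$, $q_1$, $q_2$ be the characteristic functions of $\{y_N\}$ and of the columns $u_1$, $b_1$, $b_2$, respectively. Let $p_1$ have value $t_j$ at $b_1^j$ and $1$ elsewhere. Let $p_2$ have value $t_j$ at $b_2^j$ and $0$ elsewhere. This model is in $\mathcal{A}$. At $y_0$, the antecedent of $\theta_N$ has value $1$, while $\delta_1$ has value $t_2\to t_1$ and $\delta_2$ has value $t_3\to t_2$. So $\theta_N$ has value $t_2<1$.

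\emph{Underivability.} Let $\mathsf{H}$ be a finite sound calculus. We verify the hypothesis of Lemma~\ref{lem:local} for large $N$. Fix $v\in\mathcal{A}$.

For $w\neq y_0$, just delete $y_0$, which has no predecessors. The remaining frame is confluent. Indeed, every state has a successor, and any two states other than the $y_i$ share the successor $o$. For $j\in\{1,3\}$, the states $y_i$ and $u_i^j$ share $u_{i+1}^j$ if $0<i<N$, and they share $b_1^1$ or $b_2^3$ if $i=N$.

For $w=y_0$, first add the edges from $y_i$ to $u_{i+1}^2$ for $0<i<N$. No value changes, since the value of each formula at $u_{i+1}^2$ lies between its values at $u_{i+1}^1$ and $u_{i+1}^3$. Call $(y_i,u_i^1,u_i^2,u_i^3)$ \emph{level $i$}. If $N$ is large in terms of $|\Sigma|$, two levels $0<i<i'<N$ are componentwise alike. Keep $y_0$, $o$ and the levels below $i'$, and fold level $i'$ onto level $i$. In the result, the state $y_n$ of each level sees the whole next level, so it shares a successor with each $u_n^j$. Hence, this frame is confluent too.

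By Lemma~\ref{lem:local}, $\mathsf{H}$ does not derive $\theta_N$.\qed
\end{proof}

On fuzzy frames, an edge of small weight conceals differences above that weight. This saves one truth value, and even a universal Horn condition then gives a counterexample.

\begin{theorem}\label{thm:grid}
The fuzzy logic of $\mathbb{G}$ is not finitely axiomatisable in $\GK$ if $|V|\geq3$, and in $\KbiG$ if $|V|\geq4$.
\end{theorem}
\begin{proof}
For $N\geq2$, consider
\[
\gamma_N=\Big(\bigwedge_{0<i<N}\gn\gn\Box_+^i\Dia_-\one\Big)\to\big(\Dia_-\Dia_+^Np\to\Box_+^N\Box_-p\big).
\]
Suppose that its two-valued antecedent holds at a state $x_0$ of a fuzzy $\mathbb{G}$-frame. Take any paths $x_0R^+x_1\ldots R^+x_NR^-z$ and $x_0R^-y_0R^+y_1\ldots R^+y_N$ in the $0$-cut. Each $x_i$ has an $R^-$-successor there. By induction on $i\geq1$, the condition defining $\mathbb{G}$ forces every such successor to be $y_i$. So $z=y_N$ for any two such paths, and the consequent has value $1$. Thus, $\gamma_N$ is valid.

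Choose $0<t_1<t_2$ in $V$, with $t_2=1$ for $\GK$ and $t_2<1$ for $\KbiG$. Take three disjoint $R^+$-paths $x_0,\ldots,x_N$ and $y_0^j,\ldots,y_N^j$ ($j=1,2$), with all weights $1$. The $R^-$-edges are
\[
R^-(x_0,y_0^2)=R^-(x_N,y_N^1)=1,\qquad R^-(x_i,y_i^1)=t_1\quad(0<i<N).
\]
Let $\mathcal{A}$ consist of the models on this frame with values in $\{0,t_1,t_2,1\}$ in which each variable has on each pair $(y_i^1,y_i^2)$ the pattern $(0,0)$, $(t_1,t_2)$ or $(1,1)$. As before, $\mathcal{A}$ is closed under substitution. If $p$ has value $t_j$ at $y_N^j$, then $\gamma_N$ has value $(t_2\to t_1)=t_1$ at $x_0$.

It remains to verify the hypothesis of Lemma~\ref{lem:local}, for a finite sound calculus and large $N$. For $w\neq x_0$, delete $x_0$; this leaves a fuzzy $\mathbb{G}$-frame. For $w=x_0$, redirect each edge of weight $t_1$ from $y_i^1$ to $y_i^2$. No value changes, because $t_1\wedge t_1=t_1\wedge t_2$ and $(t_1\to t_1)=(t_1\to t_2)$. Find $0<i<i'<N$ such that $(x_i,y_i^2)$ and $(x_{i'},y_{i'}^2)$ are componentwise alike. Keep the states $x_n,y_n^2$ with $n<i'$, and fold $i'$ onto $i$. From each $x_n$, both two-step paths labelled $+-$ and $-+$ now end in the same state, so we have a fuzzy $\mathbb{G}$-frame.\qed
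\end{proof}

In fuzzy $\KGpm$, no frame condition is needed. By Lemma~\ref{lem:dual}, the ordinary and the dual clauses yield the same logic. We show that no finite calculus can prevent them from being used at different states of one structure.

\begin{theorem}\label{thm:paraconsistent}
If $|V|\geq3$, the fuzzy $\KGpm$ logic of all frames is not finitely axiomatisable.
\end{theorem}
\begin{proof}
Let $\varepsilon=\Box_+\zero\vee\gn\Box_+\zero$ and $\zeta_N=\Box_+^N\triangle\varepsilon\vee\gn\neg\varepsilon$. In every model, $\Box_+\zero$ is two-valued, so $\varepsilon$ and $\zeta_N$ have value $1$. The value of $\neg\gn\neg\varepsilon$ is that of $\one\coimp\varepsilon$, namely $0$. Hence, $\neg\zeta_N$ has value $0$, and $\zeta_N$ is valid.

Identify three elements of $V$, including $0$ and $1$, with $0,\frac12,1$. Take a path $w_0,\ldots,w_{N+1}$ with $R^+=R^-$, whose first and last edges have weight $\frac12$ and whose other edges have weight $1$. Let $\mathcal{A}$ consist of the maps obtained from $\{0,\frac12,1\}$-valued assignments to the literals by using the dual clauses at $w_N$ and the ordinary ones elsewhere. It is closed under substitution.

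At $w_N$, both $\Box_+\zero$ and $\varepsilon$ have value $\frac12$. So $\Box_+^N\triangle\varepsilon$ has value $0$ at $w_0$. The value of $\neg\varepsilon$ at $w_0$ is that of $\Dia_-\one\wedge(\one\coimp\Dia_-\one)$, namely $\frac12$. Thus, $\zeta_N$ has value $0$ at $w_0$.

We again apply Lemma~\ref{lem:local} with $N$ large. Let $v\in\mathcal{A}$. On $w_1,\ldots,w_{N+1}$, it obeys the dual clauses, since the two kinds of clauses agree at states whose outgoing weights are crisp. By Lemma~\ref{lem:dual}, $v^*$ is an ordinary model on these states and designates the same formulas. For $w_0$, find alike states $w_i,w_{i'}$ with $0<i<i'<N$. Keep $w_0,\ldots,w_{i'-1}$ and fold $w_{i'}$ onto $w_i$. The result is an ordinary model.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Assume 1. By Sahlqvist's theorem, the classical logic of a Sahlqvist class is finitely axiomatisable. So 2 follows from Theorems~\ref{thm:lifting} and~\ref{thm:three}, given that fuzzy frames are crisp when $|V|=2$. Balance is used only for $\KGpm$. The test classes are balanced Sahlqvist classes, so 2 implies 3. Finally, 3 implies 1 by Theorems~\ref{thm:confluence}--\ref{thm:paraconsistent}.\qed
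\end{proof}

All models to which soundness was applied in this section are finite. In Theorems~\ref{thm:confluence} and~\ref{thm:paraconsistent}, they also satisfy $R^+=R^-$, and $\theta_N$ mentions only one relation. This yields the following.

\begin{corollary}
Theorems~\ref{thm:confluence}--\ref{thm:paraconsistent} remain true for finite frames and for finitely branching frames. Theorems~\ref{thm:confluence} and~\ref{thm:paraconsistent} remain true for frames with a single relation. In particular, the standard $[0,1]$-valued G\"odel modal logics of crisp and of fuzzy confluent frames are not finitely axiomatisable.
\end{corollary}

\section{Calculi for $\KGpm$}\label{sec:calculi}
We now fix $V=[0,1]$. A \emph{path condition} is a triple $(a,c,r)$, where $a$ and $c$ are possibly empty words over $\{+,-\}$. It says that if paths labelled $a$ and $c$ lead from $x$ to $y$ and $z$, respectively, then $yR^rz$. On a fuzzy frame, this means that $R^r(y,z)$ is at least the least weight on the two paths. Reflexivity, symmetry, transitivity, Euclideanness and $R^+=R^-$ can all be expressed in this way.

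For a finite set $S$ of path conditions, let $\K_S$ be the class of crisp frames satisfying them. Let $\alpha$ be the conjunction of $\mathsf{FS}$ and of
\[
\langle a\rangle\Box_rp\to[c]p,\qquad\langle c\rangle p\to[a]\Dia_rp\qquad\text{for }(a,c,r)\in S.
\]
Let $\alpha'$ be a copy of $\alpha$ in new variables, and define
\[
\boxdot\phi:=\triangle\phi\wedge\bigwedge_r(\triangle\Box_r\triangle\phi\wedge\gn\Dia_r\gn\triangle\phi).
\]
The axioms in item 3 below follow the usual recipe for the intersection of two normal modal logics~\cite{CZ}. Here, the two logics are those of $v$ and $v^*$.

\begin{theorem}\label{thm:calculi}
Let $S$ be a finite set of path conditions.
\begin{enumerate}
\item $\mathsf{B}+\alpha$ axiomatises the fuzzy $\KbiG$ logic of $\K_S$, and $\mathsf{B}+\alpha+\mathsf{Cr}$ the crisp one.
\item If $\K_S$ is balanced, $\mathsf{B}+\mathsf{DM}+\alpha+\mathsf{Cr}$ axiomatises its crisp $\KGpm$ logic.
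\item The fuzzy $\KGpm$ logic of $\K_S$ is axiomatised by $\mathsf{B}+\mathsf{DM}$ together with
\[
\frac{\phi\to\psi}{\neg\psi\to\neg\phi}\qquad\text{and}\qquad\boxdot^n\alpha\vee\gn\neg\boxdot^n\alpha'\quad(n\geq0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take paths from $x$ to $y$ and $z$ as in a condition $(a,c,r)$, and let $e$ be their least weight. On a fuzzy $\K_S$-frame, $v(\Box_rp,y)\leq_ev(p,z)\leq_ev(\Dia_rp,y)$. Taking suprema and infima over the paths shows that the two axioms are valid. Conversely, in the model of Theorem~\ref{thm:canonical}, the axioms and~\eqref{eq:transport} give, for every $\phi$,
\begin{gather*}
v(\Box_r\phi,y)\leq_ev(\langle a\rangle\Box_r\phi,x)\leq v([c]\phi,x)\leq_ev(\phi,z),\\
v(\phi,z)\leq_ev(\langle c\rangle\phi,x)\leq v([a]\Dia_r\phi,x)\leq_ev(\Dia_r\phi,y).
\end{gather*}
So $(y,e,z)$ is an $r$-edge, $R^r(y,z)\geq e$, and the model satisfies $S$. This is the method of optimal models from~\cite{CR}.

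2. This follows from item 1, Remark~\ref{rem:literals} and Lemma~\ref{lem:dual}.

3. Both $v$ and $v^*$ obey the axioms and rules of $\mathsf{B}+\mathsf{DM}$, so these are sound. An implication $\phi\to\psi$ is designated at $w$ iff $v(\phi,w)\leq v(\psi,w)$ and $v(\neg\psi,w)\leq v(\neg\phi,w)$. Hence, contraposition is sound. The formulas $\boxdot^n\alpha$ and $\boxdot^n\alpha'$ always have value $1$, so $\neg\gn\neg\boxdot^n\alpha'$ has value $0$. Thus, the new axioms are valid.

For completeness, we need a deduction theorem. In $\mathsf{B}$, the operator $\boxdot$ is monotone and distributes over $\wedge$, and $\boxdot\phi$ implies $\triangle\phi$. Moreover, $\boxdot(\phi\to\psi)$ implies both $\Box_r\phi\to\Box_r\psi$ and $\Dia_r\phi\to\Dia_r\psi$. To see this, apply monotonicity and the distribution axioms to the tautologies
\[
(\phi\wedge\triangle(\phi\to\psi))\to\psi,\qquad\phi\to(\psi\vee\gn\triangle(\phi\to\psi)).
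\]
By induction on derivations, if $\mathsf{B}+\mathsf{DM}+\alpha$ derives $\chi$, then $\mathsf{B}+\mathsf{DM}$ derives $\bigwedge_i\boxdot^n\alpha_i\to\chi$ for some $n$ and finitely many instances $\alpha_i$ of $\alpha$.

Let $\phi$ be valid. Then $\phi\wedge\gn\neg\phi$ always has value $1$. By item 1 and Remark~\ref{rem:literals}, it is derivable in $\mathsf{B}+\mathsf{DM}+\alpha$. So, for some $A=\bigwedge_i\boxdot^n\alpha_i$, we can derive $A\to\phi$ and $A\to\gn\neg\phi$ in $\mathsf{B}+\mathsf{DM}$. Contraposition turns the latter into $\neg\gn\neg\phi\to\neg A$. Since $\neg\gn\neg\phi$ is equivalent to $\gn\triangle\phi$, we obtain $\gn\neg A\to\phi$.

Finally, $\gn\neg A$ is equivalent to $\bigwedge_j\gn\neg\boxdot^n\alpha_j$. Every $\boxdot^n\alpha_i\vee\gn\neg\boxdot^n\alpha_j$ is an instance of an axiom, so distributivity gives $A\vee\gn\neg A$. Both disjuncts imply $\phi$.\qed
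\end{proof}

Taking $S=\varnothing$, we obtain the calculi asked for in~\cite{BFK}. By Theorem~\ref{thm:paraconsistent}, the one for fuzzy frames cannot be replaced by a finite sound calculus.

\section{Conclusion}\label{sec:conclusion}
We found the exact number of truth values up to which Sahlqvist classes of bi-relational frames keep finitely axiomatisable logics, for each of six G\"odel semantics (Theorem~\ref{thm:main}). On crisp frames, finite axiomatisability is already lost with four values in $\GK$ and with five in $\KbiG$, although frame definability is still classical there. We also axiomatised crisp and fuzzy $\KGpm$ (Theorem~\ref{thm:calculi}).

Three questions suggest themselves. First, is there a transparent infinite axiomatisation of the G\"odel logic of confluent frames? Second, Lemma~\ref{lem:local} does not cover rules that preserve validity without being sound in each model, such as rules with fresh variables. Can finitely many rules of this kind give a complete calculus? Third, our positive results on crisp frames rest on a Hennessy--Milner property (Lemma~\ref{lem:classical}), and the counterexample rests on its failure. Does that property decide the matter for every finite residuated chain?

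\end{document}
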